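# Smoothing and global solution of mathematical programs with randomly tilted monotone equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Facchinei, Jiang and Qi for mathematical programs with equilibrium constraints needs a strongly monotone lower level with linearly independent active gradients. Here the lower level is merely monotone. Its compact convex sets are defined by smooth inequalities, move with the $n$ design variables and satisfy Slater's condition. A small random constant vector, the tilt, is subtracted from the lower-level map. It is shown that the feasible set of the tilted problem can be covered, on average, by $O((M/\varepsilon)^n)$ balls of radius $\varepsilon$. The constant $M$ is polynomial in the dimensions, the data bounds and the inverse size of the tilt, and is independent of the number of constraints. Two consequences are drawn for the tilted problem with $n$ fixed. If the objective is concave in the lower-level variables, or if $n=1$, the smoothed optimal values converge at a polynomial rate, and polynomially many lower-level solutions give the global optimal value within $\varepsilon$, with high probability. For any smooth objective, polynomially many suffice to find a point that is feasible for a nearby tilt and exceeds the optimal value by at most $\varepsilon$. For a convex objective, the polynomial rate can fail when $n=2$, and approximating the optimal value can take exponentially many lower-level solutions when $n=3$.

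**Key words.** equilibrium constraints – monotone variational inequalities – smoothing – random perturbation – global optimization

## 1. Introduction

In a mathematical program with equilibrium constraints (MPEC), a design $x\in\mathbb R^n$ is chosen together with a state $y\in\mathbb R^m$ that solves a variational inequality (VI) depending on $x$. Network design, pricing and bilevel programming with a convex follower are of this form, see [13].

Facchinei, Jiang and Qi [8] replaced the complementarity conditions of the VI by smooth equations with a parameter $\mu$. They proved, among other things, that global solutions of the smoothed problems accumulate at global solutions of the MPEC. Their analysis rests on strong monotonicity and on linear independence of the active gradients, and they expressed the hope of treating a wider class. Later work has strengthened the local theory, for instance to B-stationarity [16], and has given complexity bounds in the strongly monotone case [6].

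The natural wider class is that of monotone VIs with a Slater point, which contains linear and convex followers. This class behaves badly. Without linear independence, even a strongly monotone equilibrium need not be Lipschitz in $x$ [17]. Without strong monotonicity, the feasible set can have dimension $n+m$ and smoothing can converge to the wrong value. Convex followers produce very general discontinuous reduced objectives [3] and defeat standard first-order methods [5]. Linear bilevel programming is NP-hard already for $n=1$ [21].

In this paper we show that a random constant vector of norm at most $\sigma$, subtracted from the VI map, can take the place of both assumptions in the global theory. The constraints are not perturbed and may be arbitrarily degenerate. Our results are the following.

- The feasible sets of the tilted MPEC and of its smoothings have expected covering numbers $O((M/\varepsilon)^n)$, with $M$ polynomial (Theorem 1). For $n=1$, the solution path of a tilted linear or convex program thus has polynomial expected length, however many breakpoints it has.
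- For fixed $n$, the smoothed optimal values converge at a polynomial rate if the objective is concave in $y$ (Theorem 2). This covers linear and revenue objectives. For $n=1$ the feasible sets themselves converge at such a rate (Theorem 3).
- In these two cases, polynomially many lower-level solutions approximate the global optimal value with high probability (Theorem 4). For any smooth objective and fixed $n$, they yield a nearly optimal point that is feasible for a nearby tilt (Theorem 5).

As usual in smoothed analysis [20], these statements concern the perturbed problem. Its optimal value may be far from that of the unperturbed one.

Generic perturbations are known to restore regularity in convex programs [7] and in MPECs [19], without quantitative bounds. Among quantitative results, Kalai and Vempala [10] use a random tilt to stabilize the minimizer of a changing linear objective over a fixed set. Spielman and Teng [20] count the breakpoints of a parametric linear program whose constraints are all perturbed. Alberti and Ambrosio [1] bound the area of the graph of a single monotone map, and Areces, Duchi and Sommers [2] combine tilts with the area formula in stochastic convex optimization. We know of no earlier bound like Theorem 1 for moving, unperturbed constraints. The classical tools in the proofs are credited where they appear.

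Section 2 states the assumptions and a basic inequality. Section 3 bounds the size of the feasible set, and Section 4 studies the convergence of the smoothed problems. Section 5 presents two algorithms. Section 6 gives examples that delimit the results, and Section 7 contains final remarks.

## 2. Problem formulation and preliminaries

Let $f:\mathbb R^{n+m}\to\mathbb R$ be continuously differentiable and $F:\mathbb R^{n+m}\to\mathbb R^m$ continuous. Let $g:\mathbb R^{n+m}\to\mathbb R^l$ be twice continuously differentiable, with components concave in $y$, and put $C(x)=\{y:g(x,y)\ge0\}$. For a *tilt* $c\in\mathbb R^m$, let $S_0(x,c)$ be the set of $y\in C(x)$ such that

$$(v-y)^T(F(x,y)-c)\ge0\quad\text{for all }v\in C(x).$$

The problem under study is

$$\text{(P)}\qquad \min f(x,y)\quad\text{s.t. } x\in X,\ y\in S_0(x,c).$$

Norms are Euclidean, and $B$ is the closed unit ball of $\mathbb R^m$. We assume throughout:

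**A1** $X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$.

**A2** $C(x)\subseteq B$ for all $x\in X$.

**A3** $F(x,\cdot)$ is monotone on $B$ for all $x\in X$.

**A4** There is $\gamma\in(0,1]$ such that, for each $x\in X$, some $\hat y$ satisfies $g_i(x,\hat y)\ge\gamma$ for all $i$.

**A5** On $X\times B$ we have $\|\nabla f\|\le1$. For some $L\ge1$, $F$ is $L$-Lipschitz in $x$ there, and $\|F\|$, $\|\nabla_xg_i\|$, $\|\nabla^2_{xx}g_i\|$, $\|\nabla^2_{xy}g_i\|$ are at most $L$.

The unit radii and the bound on $\nabla f$ are normalizations.

The smoothing of [8] replaces the VI by the system

$$F(x,y)-c-\nabla_yg(x,y)\lambda=0,\qquad g(x,y)\ge0,\quad\lambda\ge0,\quad\lambda_ig_i(x,y)=\mu^2\ \ (i=1,\dots,l).\tag{1}$$

We write $S_\mu(x,c)$ for the set of $y$ that satisfy (1) with some $\lambda$. By A4, this agrees with the definition above when $\mu=0$. The smoothed problem $(\mathrm P_\mu)$ minimizes $f$ over

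$$G_\mu(c)=\{(x,y):x\in X,\ y\in S_\mu(x,c)\},$$

and $v_\mu(c)$ is its optimal value. Thus $(\mathrm P_0)$ is (P). We only consider $\mu\ge0$ with $l\mu^2\le1$, and $\|c\|\le4$.

Fix $\sigma\in(0,1]$. The symbols $\mathbb P$ and $\mathbb E$ refer to a tilt uniformly distributed on $\sigma B$. Where measurability is not evident, they denote outer probability and upper expectation. We set

$$\Lambda=\frac{2L+9}{\gamma},\qquad K=5L(1+2\Lambda),\qquad M=\frac{24Km(m+n)}{\sigma}.$$

None of these constants depends on $l$.

**Lemma 1.** *Every solution of (1) with $x\in X$ has $\sum_i\lambda_i\le\Lambda$, and the set of all such solutions $(x,y,\lambda,c,\mu)$ is compact. Each set $S_\mu(x,c)$ is nonempty and convex.*

*Proof.* Concavity and (1) give

$$\gamma\sum_i\lambda_i\le\lambda^Tg(x,\hat y)\le l\mu^2+(F(x,y)-c)^T(\hat y-y)\le2L+9.$$

Compactness follows by continuity.

Let $b$ be the indicator function of $C(x)$ if $\mu=0$. If $\mu>0$, let $b=-\mu^2\sum_i\log g_i(x,\cdot)$, with value $+\infty$ unless $g(x,\cdot)>0$. Then $S_\mu(x,c)$ is the preimage of $c$ under $F(x,\cdot)+\partial b$. This operator is maximal monotone and has bounded domain, so it is onto and its preimages are convex [18, Chapter 12]. $\square$

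The multipliers may jump as $x$ varies. The next lemma shows that their effect on $y$ is controlled by the bounded $n$-dimensional vector

$$p=-\nabla_xg(x,y)\lambda,\qquad\|p\|\le L\Lambda .$$

**Lemma 2.** *Let $(x,y,\lambda,c,\mu)$ and $(x',y',\lambda',c',\mu')$ solve (1), with $x,x'\in X$. Write $\Delta x=x'-x$, and similarly for the other variables. Then*

$$\Delta c^T\Delta y+\Delta p^T\Delta x\ge-l(\Delta\mu)^2-K\big(\|\Delta x\|\|\Delta y\|+\|\Delta x\|^2\big),\tag{2}$$

$$\Delta c^T\Delta y\ge-l(\Delta\mu)^2-K\|\Delta x\|.\tag{3}$$

*Proof.* Put $z=g(x,y)$ and $z'=g(x',y')$. Taylor's formula in $x$ and A5 give

$$z_i'\le g_i(x,y')+\nabla_xg_i(x,y)^T\Delta x+L\|\Delta x\|\|\Delta y\|+\tfrac L2\|\Delta x\|^2 .$$

By concavity, $g_i(x,y')\le z_i+\nabla_yg_i(x,y)^T\Delta y$. Multiplying by $\lambda_i$ and summing, we get

$$\lambda^T(z'-z)\le(F(x,y)-c)^T\Delta y-p^T\Delta x+L\Lambda\big(\|\Delta x\|\|\Delta y\|+\tfrac12\|\Delta x\|^2\big).$$

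Add the same inequality with the two solutions exchanged. Since $\lambda_iz_i'+\lambda_i'z_i\ge2\mu\mu'$, the left-hand sides sum to at least $-l(\Delta\mu)^2$. By A3 and A5,

$$(F(x',y')-F(x,y))^T\Delta y\ge-L\|\Delta x\|\|\Delta y\|.$$

This proves (2), even with $K/5$ in place of $K$. That sharper form implies (3), because $\|\Delta p\|\le K/5$ and $\|\Delta x\|,\|\Delta y\|\le2$. $\square$

## 3. The size of the feasible set

A set is *$\varepsilon$-separated* if its points have mutual distances at least $\varepsilon$. Let $N_\varepsilon(A)$ be the largest size of an $\varepsilon$-separated subset of $A$. The balls of radius $\varepsilon$ around the points of a maximal such subset cover $A$.

For later use we allow a small uncertainty in the tilt and put

$$G_\mu(c,r)=\bigcup_{\|c'-c\|\le r}G_\mu(c').$$

By Lemma 1, $N_\varepsilon(G_\mu(c,r))$ is upper semicontinuous in $c$. We write $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, and use the standard bounds $\omega_k\le2^k$ and $\omega_{k-1}\le\sqrt k\,\omega_k$.

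**Theorem 1.** *Let $0<\varepsilon\le1$ and $0\le r\le\varepsilon/M$. For every $\mu\ge0$ with $l\mu^2\le1$,*

$$\frac1{\operatorname{vol}(\sigma B)}\int_{(\sigma+r)B}N_\varepsilon(G_\mu(c,r))\,dc\le21\Big(\frac M\varepsilon\Big)^n .$$

*In particular, $\mathbb E\,N_\varepsilon(G_\mu(c))\le21(M/\varepsilon)^n$.*

The proof applies Minty's change of variables [14] to design and state together, followed by a counting form of Eilenberg's inequality [9, 2.10.25]. To avoid a factor exponential in $m$, the tilt must become a function of the new variables with Lipschitz constant one.

*Proof.* Let $\eta=\sigma/m$. To each solution of (1) with the given $\mu$ assign the point $\zeta=(u,w)\in\mathbb R^{n+m}$, where

$$u=3Kx+\frac{\eta}{3K}\,p,\qquad w=c+\eta y .$$

For two solutions, (2) gives

$$\begin{aligned}\|\Delta\zeta\|^2&\ge\|\Delta c\|^2+\eta^2\|\Delta y\|^2+9K^2\|\Delta x\|^2+2\eta(\Delta c^T\Delta y+\Delta p^T\Delta x)\\&\ge\|\Delta c\|^2+\eta^2\|\Delta y\|^2+9K^2\|\Delta x\|^2-2\eta K\|\Delta x\|\|\Delta y\|-2\eta K\|\Delta x\|^2 .\end{aligned}$$

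We have $\eta\le1\le K$ and $2\eta K\|\Delta x\|\|\Delta y\|\le\frac12\eta^2\|\Delta y\|^2+2K^2\|\Delta x\|^2$. Hence

$$\|\Delta\zeta\|^2\ge\|\Delta c\|^2+\tfrac12\eta^2\big(\|\Delta x\|^2+\|\Delta y\|^2\big).\tag{4}$$

Thus $\zeta\mapsto c$ is well defined and nonexpansive. By Kirszbraun's theorem [9, 2.10.43], it extends to a nonexpansive map $\Psi:\mathbb R^{n+m}\to\mathbb R^m$.

Put $t=\eta\varepsilon/3$, so that $r\le t/m$. Fix $c\in(\sigma+r)B$ and an $\varepsilon$-separated set of $N=N_\varepsilon(G_\mu(c,r))$ points in $G_\mu(c,r)$. For each point choose a tilt within $r$ of $c$ and a multiplier that satisfy (1). By (4), the balls of radius $t$ around the corresponding points $\zeta$ are disjoint. They lie in

$$Q=\{(u,w):\|u\|\le4K,\ \|w\|\le\sigma(1+2/m)\},$$

and $\|\Psi-c\|\le t+r$ on each of them. Therefore

$$N\,\omega_{n+m}t^{n+m}\le\operatorname{vol}\{\zeta\in Q:\|\Psi(\zeta)-c\|\le t+r\}.$$

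By Fubini's theorem, the integral of the right-hand side over all $c\in\mathbb R^m$ is $\operatorname{vol}(Q)\,\omega_m(t+r)^m$. The quantity to be estimated is thus at most

$$\omega_n(4K)^n\Big(1+\frac2m\Big)^m\Big(1+\frac1m\Big)^m\frac{\omega_m}{\omega_{n+m}t^n}\le e^3\Big(\frac{8K\sqrt{m+n}}{t}\Big)^n\le21\Big(\frac M\varepsilon\Big)^n.\qquad\square$$

**Corollary 1.** *The $n$-dimensional Hausdorff measure of the feasible set satisfies $\mathbb E\,\mathcal H^n(G_\mu(c))\le21\,\omega_nM^n$. For $n=1$, its expected length is at most $42M$.*

*Proof.* We have $\mathcal H^n(A)\le\liminf_k\omega_nk^{-n}N_{1/k}(A)$. Apply Fatou's lemma. $\square$

The measure includes the vertical parts of $G_0(c)$, which lie over designs with several equilibria. The tilt does not remove these parts, and optimal solutions may lie on them.

## 4. Convergence of the smoothed problems

We compare (P) and $(\mathrm P_\mu)$ inside a common set of approximate equilibria. For $\|c\|\le2$ and $\rho\ge0$, let

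$$E_\rho(x,c)=\{y\in B:(c'-c)^T(y'-y)\ge-\rho\ \text{ whenever }\|c'\|\le4,\ y'\in S_0(x,c')\}.$$

This compact convex set is a variant of the enlargement of a monotone operator [4]. Part (b) below is the usual Brøndsted–Rockafellar property of such sets.

**Lemma 3.** *Let $x,x'\in X$ and $\|c\|\le2$.*

(a) *$S_\mu(x',c')\subseteq E_\rho(x,c)$ if $\rho\ge l\mu^2+K\|x-x'\|+2\|c-c'\|$.*

(b) *If $y\in E_\rho(x,c)$, there are $c'$ and $y'\in S_0(x,c')$ with $\|c'-c\|=\|y'-y\|\le\sqrt\rho$.*

(c) *$E_\rho(x',c)\subseteq E_{\rho'}(x,c)$ if $\rho'\ge K\|x-x'\|+8\sqrt\rho$.*

*Proof.* Part (a) follows from (3), since $B$ has diameter 2.

For (b), let $y'$ solve the VI on $C(x)$ with map $v\mapsto F(x,v)-c+v-y$. Then $y'\in S_0(x,c')$ for $c'=c+y-y'$, and $\|c'\|\le4$. The definition of $E_\rho$ gives $\|y-y'\|^2\le\rho$.

For (c), apply (b) at $x'$ to $y\in E_\rho(x',c)$. By (a), the resulting $y'$ lies in $E_{\rho''}(x,c)$ with $\rho''=K\|x-x'\|+2\sqrt\rho$. Replacing $y'$ by $y$ changes each defining inequality by at most $6\sqrt\rho$. $\square$

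For a nonempty compact $I\subseteq X$ and a continuous $\varphi$, define

$$D_\rho(I,\varphi,c)=\inf_{x\in I}\ \max_{y\in E_\rho(x,c)}\varphi(x,y)-\inf_{x\in I}\ \min_{y\in E_\rho(x,c)}\varphi(x,y).\tag{5}$$

This is the gap between a pessimistic and an optimistic value. Take $I=X$, $\varphi=f$ and $l\mu^2\le\rho$. By Lemma 3(a), both $v_0(c)$ and $v_\mu(c)$ lie between the two terms of (5), so

$$|v_\mu(c)-v_0(c)|\le D_\rho(X,f,c).\tag{6}$$

The next estimate adapts Molodtsov's device [15, 12] of perturbing the follower in the direction of the leader's objective.

**Lemma 4.** *Let $\varphi(x,y)=\varphi_0(x)+d^Ty$ with $\|d\|\le1$, and let $0<\rho\le1$. The mean of $D_\rho(I,\varphi,\cdot)$ over any ball of radius $r\le1$ contained in $2B$ is at most $6\sqrt{m\rho/r}$.*

*Proof.* Let $V(c)=\min\{\varphi(x,y):x\in I,\ y\in S_0(x,c)\}$. This function is lower semicontinuous, and its values differ by at most 2.

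Put $s=\sqrt{\rho r/m}$. If $y\in E_\rho(x,c)$ and $y^\pm\in S_0(x,c\pm sd)$, then

$$d^Ty^--\rho/s\le d^Ty\le d^Ty^++\rho/s.\tag{7}$$

It follows that

$$D_\rho(I,\varphi,c)\le V(c+sd)-V(c-sd)+2\rho/s .$$

Translate the ball by $sd$ and by $-sd$. The part of either translate outside the other has volume at most $2s\,\omega_{m-1}r^{m-1}$. So the mean of the right-hand side is at most $4sm/r+2\rho/s=6\sqrt{m\rho/r}$. $\square$

For a nonlinear objective, the relevant direction $d$ depends on the solution, and hence on $c$. Theorem 1 shows that, once $c$ is known roughly, only a few directions have to be considered.

**Theorem 2.** *Let $\varepsilon,\rho\in(0,1]$.*

(a) *If $f(x,y)=f_0(x)+d^Ty$, then $\mathbb E\,D_\rho(X,f,c)\le6\sqrt{m\rho/\sigma}$.*

(b) *If $f(x,\cdot)$ is concave on $B$ for all $x\in X$, then*

$$\mathbb P\big(D_\rho(X,f,c)>\varepsilon\big)\le126\,(7M/\varepsilon)^{n+2}\sqrt\rho .$$

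*The same bounds hold for $|v_\mu(c)-v_0(c)|$ whenever $l\mu^2\le\rho$.*

*Proof.* Part (a) is Lemma 4 with $r=\sigma$, and the last assertion is (6).

For (b), put $\delta=\varepsilon/7$ and $r=\delta/M$. We may assume $\sqrt\rho\le r/2$, since otherwise the bound exceeds 1. Fix $c_0\in(\sigma+r/2)B$ and let $U(c_0)$ be the ball of radius $r/2$ around it. Choose a maximal $\delta$-separated subset $A$ of $G_0(c_0,r)$. For $q=(x_q,y_q)\in A$, put

$$I_q=\{x\in X:\|x-x_q\|\le2\delta\},\qquad d_q=\nabla_yf(q),\qquad\varphi_q(x,y)=d_q^Ty .$$

Suppose that $c\in U(c_0)$ satisfies

$$D_\rho(I_q,\varphi_q,c)<\delta\quad\text{for all }q\in A.\tag{8}$$

We claim that $D_\rho(X,f,c)\le\varepsilon$. Let $x\in X$ and $y\in E_\rho(x,c)$. By Lemma 3(b), $(x,y)$ is within $r/2$ of $G_0(c_0,r)$, and so within $2\delta$ of some $q\in A$. In particular $x\in I_q$. By (8), there is $\tilde x\in I_q$ such that every $\tilde y\in E_\rho(\tilde x,c)$ satisfies

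$$d_q^T\tilde y\le d_q^Ty+\delta\le d_q^Ty_q+3\delta .$$

For all these $\tilde y$, concavity and A5 give

$$f(\tilde x,\tilde y)\le f(x_q,\tilde y)+2\delta\le f(q)+5\delta\le f(x,y)+7\delta .$$

This proves the claim.

By Lemma 4 and Markov's inequality, (8) fails on a fraction of $U(c_0)$ that is at most

$$|A|\,\frac6\delta\sqrt{\frac{2m\rho}r}\le6\,N_\delta(G_0(c_0,r))\Big(\frac M\delta\Big)^2\sqrt\rho .$$

Let $Z\subseteq\sigma B$ be a measurable hull of the set of tilts in $\sigma B$ with $D_\rho(X,f,c)>\varepsilon$. Fubini's theorem gives

$$\operatorname{vol}(Z)=\int_{(\sigma+r/2)B}\frac{\operatorname{vol}(Z\cap U(c_0))}{\operatorname{vol}(U(c_0))}\,dc_0 .$$

We have just bounded the integrand, and Theorem 1 completes the proof. $\square$

General objectives require information on the shape of $E_\rho(x,c)$. Call a set *$\delta$-flat* if it contains no points $y^0,\dots,y^{n+1}$ such that each $y^k$, $k\ge1$, has distance at least $\delta$ from the affine hull of its predecessors. Choosing points one after another shows that a nonempty $\delta$-flat set lies within $\delta$ of an affine subspace of dimension at most $n$.

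**Proposition 1.** *Let $\delta\in(0,1]$ and $\rho>0$. The probability that $E_\rho(x,c)$ fails to be $\delta$-flat for some $x\in X$ is at most*

$$21\,(n+1)!\,(4M/\delta)^{n+1}\sqrt\rho .$$

*Proof.* Put $\theta=M\sqrt\rho$. We may assume $\theta\le1$. If the convex set $E_\rho(x,c)$ is not $\delta$-flat, it contains a simplex $T$ of $(n+1)$-dimensional volume at least $\delta^{n+1}/(n+1)!$.

By Lemma 3(b), $\{x\}\times T$ is covered by $N_\theta(G_0(c,\sqrt\rho))$ balls of radius $2\theta$. Each covers a part of volume at most $(4\theta)^{n+1}$, so

$$N_\theta(G_0(c,\sqrt\rho))\ge\frac1{(n+1)!}\Big(\frac\delta{4\theta}\Big)^{n+1}.$$

The left-hand side does not depend on $x$, and its mean is at most $21(M/\theta)^n$. Markov's inequality gives the result. $\square$

Call a compact set $\Gamma\subseteq X\times B$ *$\rho$-admissible* if its section over each $x\in X$ is a nonempty convex subset of $E_\rho(x,c)$. By Lemmas 1 and 3, $G_\mu(c)$ is $\rho$-admissible whenever $l\mu^2\le\rho$.

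**Theorem 3.** *Let $n=1$ and $\varepsilon,\rho\in(0,1]$. Except with probability at most $1600\,M^3\varepsilon^{-2}\rho^{1/6}$, any two $\rho$-admissible sets are within Hausdorff distance $\varepsilon$. This applies to $G_0(c)$ and $G_\mu(c)$ when $l\mu^2\le\rho$.*

*Proof.* Put $\delta=\varepsilon/(6\sqrt m)$, $h=\rho^{1/3}$ and $\rho'=9Kh$. We may assume $h\le\delta$, since otherwise the bound exceeds 1. Divide $X$ into at most $3/h$ closed intervals $I$ of length at most $h$. Consider two conditions:

(i) $E_{\rho'}(x,c)$ is $\delta$-flat for all $x\in X$;

(ii) $D_\rho(I,\pm y_j,c)<\delta$ for all $I$, all $j\le m$ and both signs.

By Proposition 1 and Lemma 4, the probability that one of them fails is at most

$$42\Big(\frac{4M}\delta\Big)^2\sqrt{9Kh}+\frac{6m}h\cdot\frac6\delta\sqrt{\frac{m\rho}\sigma}\le(1512M^3+9M)\,\varepsilon^{-2}\rho^{1/6}.$$

Here we used $M\ge48m\sqrt K$ and $M\ge24m^2/\sigma$.

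Assume (i) and (ii). Let $\Gamma$ be $\rho$-admissible, and let $x\in I$ and $y\in E_\rho(x,c)$. It suffices to find a point of $\Gamma$ within $\varepsilon$ of $(x,y)$.

By Lemma 3(c), all sets $E_\rho(x',c)$ with $x'\in I$ lie in $E_{\rho'}(x,c)$. By (i), they are therefore within $\delta$ of one line. Choose $j$ so that the $j$-th component of its unit direction has absolute value at least $1/\sqrt m$.

Let $\Gamma_I$ be the part of $\Gamma$ over $I$. By (ii), it contains a point whose $j$-th state coordinate is at most $y_j+\delta$, and one whose $j$-th state coordinate is at least $y_j-\delta$. Moreover, $\Gamma_I$ is connected: its sections are convex, so splitting it into two disjoint nonempty compact sets would split $I$ in the same way. Hence some $(\tilde x,\tilde y)\in\Gamma_I$ has $|\tilde y_j-y_j|\le\delta$.

The projections of $y$ and $\tilde y$ on the line differ by at most $3\delta$ in coordinate $j$, and so by at most $3\delta\sqrt m$ in norm. Thus

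$$\|(\tilde x,\tilde y)-(x,y)\|\le h+2\delta+3\delta\sqrt m\le\varepsilon.\qquad\square$$

We can now extend the global convergence theorem [8, Theorem 3].

**Corollary 2.** *Suppose that $f$ is concave in $y$, or that $n=1$. For almost every $c\in B$, we have $v_\mu(c)\to v_0(c)$ as $\mu\to0$, and every limit point of global solutions of $(\mathrm P_\mu)$ is a global solution of (P).*

*Proof.* Take $\sigma=1$. For fixed $\varepsilon$, the exceptional sets of Theorems 2(b) and 3 shrink as $\rho\to0$, and their intersection is null. Letting $\varepsilon$ run through $1,1/2,1/3,\dots$ gives the convergence of the values. Limit points are feasible for (P) by Lemma 1, and their objective value is $v_0(c)$. $\square$

## 5. Algorithms

We measure work in *calls*. A call finds one solution of a monotone VI on $C(x)$, or of its smoothing (1), at a given design $x$. Any solution may be returned. Let $\varepsilon,\beta\in(0,1]$ be the accuracy and the permitted probability of failure.

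**Algorithm G.**

Step 0. Given $\rho\in(0,1]$, put $h=\rho/(2K)$ and choose $\mu\ge0$ with $l\mu^2\le\rho/2$. Choose at most $(4/h)^n$ points $x^k\in X$ such that every point of $X$ is within $h$ of one of them.

Step 1. For each $k$, compute $y^k\in S_\mu(x^k,c)$.

Step 2. Return the pair $(x^k,y^k)$ with the least value of $f$.

For $n=1$ we also use a *polygonal version*. There the $x^k$ include the endpoints of $X$ and have spacing at most $h$. Step 2 joins consecutive pairs by segments and returns the best point of a finite $\varepsilon$-dense subset of this polygon.

**Theorem 4.**

(a) *Let $f$ be concave in $y$ and $\rho=(\beta/126)^2(\varepsilon/(7M))^{2n+4}$. With probability at least $1-\beta$, the value returned by Algorithm G is within $2\varepsilon$ of $v_0(c)$. If $\mu=0$, the returned point is feasible for (P).*

(b) *Let $n=1$ and $\rho=(\beta\varepsilon^2/(1600M^3))^6$. With probability at least $1-\beta$, the polygonal version returns a point within $\varepsilon$ of $G_0(c)$ whose value is within $2\varepsilon$ of $v_0(c)$.*

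*In both cases the number of calls is $(M/(\varepsilon\beta))^{O(n^2)}$.*

*Proof.* By Lemma 3(a), $y^k\in E_\rho(x,c)$ whenever $x\in X$ and $\|x-x^k\|\le h$.

For (a), consider (5) with $I=X$ and $\varphi=f$. The returned value is at least the second term, and at most the first term plus $h$. Its error is thus at most $D_\rho(X,f,c)+h$, and Theorem 2(b) applies.

For (b), the polygon is $\rho$-admissible because $E_\rho(x,c)$ is convex. Theorem 3 and A5 give the assertion.

The number of calls is at most $(8K/\rho)^n$, and $K\le M$. $\square$

With a linear follower and $\mu=0$, each call is a linear program.

For general $f$ and $n$, the optimum may lie inside a solution set of higher dimension. The next algorithm finds an affine subspace close to that set and searches along it. It takes a further tolerance $\tau\in(0,1]$ on the tilt.

**Algorithm AG.**

Step 0. Put

$$\delta=\frac\varepsilon{5\sqrt m},\qquad s=\min\Big\{\frac\tau3,\ \frac\varepsilon{3M},\ \frac12\Big(\frac\beta{21(n+1)!\,(4M/\delta)^{n+1}}\Big)^2\Big\},\qquad h=\frac{s\delta^2}K .$$

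Perform Steps 1–3 for each $x$ in a maximal $h$-separated subset of $X$.

Step 1. Compute $y^0\in S_0(x,c)$ and put $H=\{y^0\}$.

Step 2. Choose an orthonormal basis of the directions orthogonal to $H$. For each $d$ that is a basis vector or its negative, compute $y(d)\in S_0(x,c+sd)$. If all these points have distance less than $\delta$ from $H$, go to Step 3. Otherwise replace $H$ by its affine hull with one point at distance at least $\delta$. If now $\dim H>n$, stop with failure; if not, repeat Step 2.

Step 3. For each $a$ in a maximal $\delta$-separated subset of $H\cap2B$, solve the VI on $C(x)$ with map $y\mapsto F(x,y)-c+s(y-a)$. Record $(x,y_a)$, where $y_a$ is the solution.

Step 4. Choose a maximal $\varepsilon$-separated subset of the recorded points, and return its member with the least value of $f$.

**Theorem 5.** *For any $f$ satisfying A5, with probability at least $1-\beta$, Algorithm AG returns a point $(\bar x,\bar y)$ such that*

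$$f(\bar x,\bar y)\le v_0(c)+2\varepsilon,\qquad\bar y\in S_0(\bar x,\bar c)\ \text{ for some }\bar c\text{ with }\|\bar c-c\|\le\tau .$$

*It makes $(M/(\varepsilon\beta\tau))^{O(n^2)}$ calls. The expected number of evaluations of $f$ is at most $21(M/\varepsilon)^n$.*

*Proof.* By Lemma 3(a), the points computed in Steps 1 and 2 lie in $E_{2s}(x,c)$. A failure shows that this set is not $\delta$-flat. By Proposition 1, this has probability at most $\beta$. Suppose that there is no failure.

Each $y_a$ belongs to $S_0(x,c_a)$, where $c_a=c+s(a-y_a)$. Hence $\|c_a-c\|\le3s\le\tau$.

Let $(x',y')\in G_0(c)$, and let $x$ be a grid point within $h$ of $x'$. Then $y'\in E_{Kh}(x,c)$. For each $d$ in the last pass of Step 2, (7) gives

$$d^T(y'-y^0)\le d^T(y(d)-y^0)+Kh/s\le2\delta .$$

So $y'$ is within $2\delta\sqrt m\le1$ of $H$, and some $a$ in Step 3 has $\|a-y'\|\le2\delta\sqrt m+\delta$.

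The definition of $E_{Kh}$, applied to $c_a$ and $y_a$, gives $(a-y_a)^T(y_a-y')\ge-\delta^2$. Therefore

$$\|y_a-y'\|^2\le\|a-y'\|\,\|y_a-y'\|+\delta^2,$$

and $\|y_a-y'\|\le\|a-y'\|+\delta$. Since $h\le\delta$, the recorded point $(x,y_a)$ is within $5\delta\sqrt m=\varepsilon$ of $(x',y')$. Every feasible point is thus within $2\varepsilon$ of a point kept in Step 4, which proves the bound on $f$.

The points kept in Step 4 form an $\varepsilon$-separated subset of $G_0(c,\varepsilon/M)$, so Theorem 1 bounds their expected number. The number of calls is at most $(3/h)^n\big(1+2m(n+1)+(5/\delta)^n\big)$. $\square$

The order $\varepsilon^{-n}$ for evaluations of $f$ is the one needed to minimize a Lipschitz function on an $n$-dimensional cube, with no equilibrium constraint at all.

## 6. Examples

**Example 1 (the tilt is needed).** Let $F=0$, $g=1-\|y\|^2$ and $c=0$. Then $G_0(0)=X\times B$, whereas $G_\mu(0)=X\times\{0\}$ for every $\mu>0$. For $f=y_1$ we get $v_0=-1$ and $v_\mu=0$.

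**Example 2 (the order $\sigma^{-n}$ is sharp).** Let $m=n$, $a=n^{-1/2}$, $X=C(x)=[-a,a]^n$ and $F_i(x,y)=2\sigma\sin(x_i/\sigma)$. The constants $L$ and $\gamma$ depend only on $n$. For $\|c\|\le\sigma$, the equation $F=c$ holds at no fewer than $\lfloor a/(\pi\sigma)\rfloor^n$ designs. Over each of them the whole cube is feasible. So $\mathcal H^n(G_0(c))$ grows at least like $\sigma^{-n}$ as $\sigma\to0$, in agreement with Corollary 1.

The last two examples use $m=2$, $g=1-\|y\|^2$ and the convex objective $f=\frac12\|y\|^2$. The map $F$ does not depend on $y$. Then $v_0(c)=0$ if $c$ is a value of $F$ on $X$, and $v_0(c)=\frac12$ otherwise.

**Example 3 (no polynomial rate for $n=2$).** We use a finite planar version of a construction of Kaufman [11]. Fix an integer $k\ge1$ and let $X=[-\frac12,\frac12]^2$ be the only *cell* of level 0. Divide each cell of level $j<k$ into four quadrants. Shrink each quadrant about its centre by the factor $1-1/(2k)$ to obtain the cells of level $j+1$. A cell of level $j\le k$ has side at least $2^{-j-1}$. The cells of level $j$ correspond in the natural way to the dyadic squares of side $2^{1-j}$ in $[-1,1]^2$. Label each cell with the centre of its dyadic square.

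Define a continuous map $\psi:X\to\mathbb R^2$ as follows. On a cell of level $k$, it equals the label. On the frame between a quadrant and its shrunken copy, it passes from the parent's label to the child's label, affinely in the maximum-norm distance to the centre of the quadrant. If the parent has level $j$, the frame has width at least $2^{-j}/(16k)$ and the two labels differ by less than $2^{-j}$. Hence $\psi$ is $16k$-Lipschitz. Its image is a finite union of segments and comes within $2^{1-k}$ of every point of $B$.

Take $F(x,y)=\psi(x)$ and $\sigma=1$, so that $M=O(k^2)$. Then $v_0(c)=\frac12$ for almost every $c$. On the other hand, (1) gives $2\lambda y=c-\psi(x)$ with $\lambda\ge\mu^2$. If $\mu^2\ge2^{1-k}$, some design has $\|y\|\le\frac12$, and $v_\mu(c)\le\frac18$. The error is thus at least $\frac38$ almost surely, unless $\mu$ is exponentially small in $k$. So concavity cannot be dropped from Theorem 2(b), and Theorem 3 does not extend to $n=2$.

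**Example 4 (no polynomial algorithm for $n=3$).** Let $\chi_0$ be a fixed Lipschitz map from $[-\frac12,\frac12]^2$ to $\mathbb R^2$ that vanishes on the boundary and whose image contains $[-1,1]^2$. On each cell of level $k$, let $\chi$ be $2^{-k}\chi_0$ with its argument rescaled to the cell. Put $\chi=0$ elsewhere. Then the image of $\psi+\chi$ contains $B$.

Divide $[-\frac12,\frac12]$ into $2^k$ equal intervals. Let $b_i$ be the tent function of height one on the $i$-th interval, and let $b_0=0$. On $X=[-\frac12,\frac12]^3$ consider

$$F^i(x,y)=\psi(x_1,x_2)+b_i(x_3)\,\chi(x_1,x_2),\qquad i=0,\dots,2^k .$$

All these problems satisfy A1–A5 with $L=O(k)$ and $\gamma=1$. For almost every $c\in B$, the optimal value is $\frac12$ if $i=0$, and $0$ otherwise.

Suppose that an algorithm, possibly randomized, inspects the lower level at no more than $T$ designs. It runs identically on problems $0$ and $i$ unless it inspects a design with $b_i(x_3)\ne0$. For some $i\ge1$, this has probability at most $T2^{-k}$. If the algorithm finds each optimal value within $\frac15$ with probability at least $\frac23$, then $T\ge2^k/3$. So the tolerance on the tilt in Theorem 5 cannot be removed.

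## 7. Conclusions

After a random tilt, the feasible set of a monotone MPEC with a Slater point is $n$-dimensional, and its expected size is polynomial for fixed $n$. This recovers the global convergence of smoothing without strong monotonicity or linear independence, provided that the objective is concave in the state or there is one design variable. It also gives global methods with polynomially many lower-level calls for fixed $n$, with a tolerance on the tilt in the general case.

The results have limits. They concern the tilted problem and global solutions, so they give no counterpart to the theorems on stationary points in [8]. The exponent $O(n^2)$ in the number of calls is too large for practice. Theorem 1 suggests that it might be reduced to $O(n)$, but we have not proved this.
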